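# How many agents does a noisy search need?

Claude

*Autonomous unpublished manuscript*

**Abstract:** A team of $d$ agents with noisy binary sensors searches $n$ cells, with at most one agent per cell. We ask how the time needed to label all interesting cells with probability $1-\delta$ depends on $d$. As $\delta\to0$, we determine the locally minimax leading constant of this time within a factor $1+O(n^{-1/2})$, for every team size. We also show that the speed-up stops completely at a critical team size, and we give a formula for that size up to an additive constant independent of $n$. Two index rules attain these bounds. On the 100-cell benchmark of Thaker, Di Cairano and Vinod, 16 agents are asymptotically as fast as 100, while 14 are not.

*Keywords:* Multi-agent search, Thresholding bandits, Error exponents, Controlled sensing

## 1. INTRODUCTION

Thaker et al. (2023) model multi-agent search as a thresholding bandit in which the agents must occupy distinct cells. They measure a search by its *priority labeling time*, the deadline by which all interesting cells are labeled with probability $1-\delta$. Their upper bound and their simulations indicate diminishing returns from larger teams. In this paper, we ask *what the best possible speed-up is, and how many agents are needed to be as fast as one agent on every cell.*

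Two answers suggest themselves. The bound of Thaker et al. (2023) adds the time for the hardest cell to the work per agent, while preemptive scheduling takes the larger of the two (McNaughton, 1959). Neither gives the right constant. An interesting cell may first produce readings typical of the background, and then produce ambiguous readings. The first stage is slow because the cell shares its agent with other cells. The second is slow because it cannot be parallelized. The deadline must cover every combination of the two that has probability above $\delta$.

Earlier results either have unspecified constants or use other criteria. Jamieson and Jain (2018) study essentially the same deadline for one agent, up to constants and iterated logarithms. Jun et al. (2016) give order bounds for parallel pulls. Sharp constants are known for *expected* times, with several agents (Cohen and Zhao, 2015; Tsopelakos and Fellouris, 2023) and for successive detections by one agent (Xing and Fellouris, 2026). Partial sampling can match full sampling in that setting too, but expected times are governed by typical readings and give no deadline at level $\delta$. For fixed horizons, Nitinawarat et al. (2013) bound the adaptive error exponent from both sides. Kartik et al. (2019) find it when the probability of an inconclusive search need not be exponentially small.

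The main contributions of this paper are: 1) the optimal speed-up curve, with any number of interesting cells and an arbitrary unknown background, and 2) a formula for the critical team size, which also covers sensors with an unknown detection rate. To our knowledge, these are the first sharp constants for the priority labeling time of a team.

## 2. PROBLEM FORMULATION

*Search model:* A visit to cell $j\in\{1,\dots,n\}$ returns an independent Bernoulli sample with unknown mean $\mu_j$. At each step, a possibly randomized search $\pi$ samples $d\le n$ distinct cells and updates a keep set $\mathcal K(t)$, which stays fixed after termination. Given a threshold $\theta$ and tolerance $\epsilon>0$, cell $j$ is *interesting* if $\mu_j\ge\theta+\epsilon$. We write $\theta_0=\theta-\epsilon>0$ and $\lambda=\log(1/\delta)$.

*Definition 1.* (Valid search). A search is *valid* if, for every $\mu\in[0,1]^n$, with probability at least $1-\delta$ it never keeps a cell with $\mu_j<\theta_0$ and it terminates with all interesting cells kept.

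*Performance metrics:* The priority labeling time and its single-cell version are

$$L(\pi,\mu)=\inf\{t:\mathbb P_\mu[\text{some interesting cell is not in }\mathcal K(t)]\le\delta\},$$
$$L_j(\pi,\mu)=\inf\{t:\mathbb P_\mu[j\notin\mathcal K(t)]\le\delta\}.$$

Thus $L\ge L_j$ for every interesting cell $j$. Limits as $\delta\to0$ refer to a family of valid searches, with the other parameters fixed.

On any one instance, a search may simply guess where to look. We therefore compare searches on the instances $\mu^{j\to p}$, obtained by changing the mean of one unknown cell $j$ to $p$. This is the sense in which our results are locally minimax.

*Detection rates:* We fix a compact set $P\subset[\theta+\epsilon,1)$ of means for which the search should be fast, and let $p_0=\min P$.

*Remark 1.* The choice of $P$ affects only speed. Our algorithm is valid on every instance, and it knows neither $\mu$ nor the number of interesting cells.

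*Problem 1.* Determine the best achievable $\max_jL(\pi,\mu^{j\to p})$ as a function of $d$.

*Problem 2.* Determine the smallest team that is asymptotically as fast as $n$ agents.

## 3. PROPOSED SOLUTION

Let $\mathrm{kl}$ denote the Bernoulli relative entropy. For $p\in P$ and $w\in[0,1]$, direct expansion gives

$$g_w(x):=w\,\mathrm{kl}(x,p)+(1-w)\,\mathrm{kl}(x,\theta_0)=c(w)+\mathrm{kl}(x,y(w)),\tag{1}$$

where

$$c(w)=-\log\big(p^w\theta_0^{1-w}+(1-p)^w(1-\theta_0)^{1-w}\big),\qquad y(w)=p^w\theta_0^{1-w}e^{c(w)}\in[\theta_0,p].$$

The function $c$ is strictly concave and vanishes at $0$ and $1$. Its maximum $C_p=c(w_p)$ is the Chernoff information (Chernoff, 1952). With $y_p=y(w_p)$, we define

$$h_p(x)=\frac{g_{w_p}(x)}{C_p}=1+\frac{\mathrm{kl}(x,y_p)}{C_p},\qquad h(x)=\min_{p\in P}h_p(x).\tag{2}$$

For real $N,u\ge0$, we also define

$$F_p(N,x,u)=\min_{y\in[0,1]}\ \max_{a\in\{\theta_0,p\}}\big[N\,\mathrm{kl}(x,a)+u\,\mathrm{kl}(y,a)\big]=\max_{w\in[0,1]}\big[Ng_w(x)+u\,c(w)\big].\tag{3}$$

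The equality follows from (1) and the minimax theorem for continuous convex-concave functions on compact intervals. Informally, $F_p$ measures how unlikely it is that $N$ readings with mean $x$, followed by $u$ more, leave a cell undecided. It is nondecreasing and positively homogeneous in $(N,u)$.

*Labeling rule:* For a cell with $M_j$ samples, let

$$G_j(a)=\max_{0\le k\le M_j}\big[k\,\mathrm{kl}(\bar X_{1:k},a)+(M_j-k)\,\mathrm{kl}(\bar X_{k+1:M_j},a)\big],\tag{4}$$

where $\bar X$ denotes a block mean and empty blocks contribute zero. The split prevents early low readings from cancelling later high ones. We compare $G_j$ with the positive solution $\beta$ of

$$\beta=\log(2/\delta)+4n\log(2+\beta/C_{p_0}).\tag{5}$$

For fixed $n$, we have $\beta=\lambda+O(\log\lambda)$.

*Sampling rules:* A cell with $M_j$ samples and sample mean $\hat\mu_j$ receives one of two priorities:

$$\text{Rule A: }\ \max\{u\ge0:F_{p_0}(M_j,\hat\mu_j,u)\le\beta\},\qquad\quad\text{Rule B: }\ -M_j\,h(\hat\mu_j).$$

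Under either rule, an unsampled cell has the highest possible priority.

---

**Algorithm 1** Deadline search

**Input:** $d,\theta,\epsilon,\delta,P$, and Rule A or B

1. Mark all cells as active.
2. While some cell is active:
   - Sample the $d$ active cells of highest priority. If fewer remain, sample them all and discard the readings of the spare agents.
   - Retire each active cell with $\max\{G_j(\theta_0),G_j(p_0)\}>\beta$. Keep it if $G_j(\theta_0)\ge G_j(p_0)$, and otherwise set it aside.
3. If $p_0>\theta+\epsilon$, take $\lceil\log(2n/\delta)/(2\epsilon^2)\rceil$ fresh samples of each cell set aside. Keep it if their mean is at least $\theta$.

---

Rule A is a longest-remaining-time rule, a scheduling principle linked to anomaly search by Cohen and Zhao (2015). Rule B resembles the APT index of Locatelli et al. (2016). Stopping when either of two hypotheses is refuted follows Lorden (1976), and (4) is a likelihood ratio of the kind used in change-point testing.

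*Proposition 1.* (Validity). Algorithm 1 is valid under either rule.

We prove Proposition 1 in Appendix A.

## 4. PERFORMANCE ANALYSIS

We begin with Problem 1. For $P=\{p\}$ and $0\le u\le1/C_p$, let

$$m(x,u)=\max\{N\ge0:F_p(N,x,u)\le1\},\qquad\Lambda(\mu,d)=\sup_{0\le u\le1/C_p}\Big[u+\frac1d\sum_{j=1}^nm(\mu_j,u)\Big].\tag{6}$$

Informally, cell $j$ must already have $m(\mu_j,u)\lambda$ samples when $u\lambda$ steps remain before the deadline.

*Theorem 1.* (Speed-up curve). Let $P=\{p\}$. There are constants $\kappa,\kappa'$, depending only on $\theta_0$ and $p$, such that the following hold for all $n$, $d$ and $\mu$. Write $\Lambda=\Lambda(\mu,d)$.

(1) Every family of valid searches satisfies
$$\liminf_{\delta\to0}\ \max_j\frac{L(\pi,\mu^{j\to p})}{\lambda}\ge\Lambda.$$

(2) With probability at least $1-\delta$, Algorithm 1 with Rule A completes Step 2, and keeps every cell of mean at least $p$, by time
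$$\beta\Big(\sqrt\Lambda+\frac{\kappa}{\sqrt{dC_p}}\Big)^2+\frac nd+1.$$

(3) If every interesting cell of $\mu$ has mean at least $p$, the same algorithm satisfies
$$\limsup_{\delta\to0}\ \max_j\frac{L(\pi,\mu^{j\to p})}{\lambda}\le\Big(1+\frac{\kappa'}{\sqrt n}\Big)\Lambda.$$

The choice $p=\theta+\epsilon$ requires no prior knowledge. For that choice, part (3) applies to every instance, and part (2) also bounds the termination time.

The endpoints $u=1/C_p$ and $u=0$ in (6) give the hardest-cell time and the work per agent. The supremum can lie strictly between these endpoints, as Section 5 shows.

For Problem 2, we allow any compact $P$ and define

$$d^*(\mu)=\sum_{j=1}^n\frac1{h(\mu_j)}=\sum_{j=1}^n\ \max_{p\in P}\frac{C_p}{C_p+\mathrm{kl}(\mu_j,y_p)}.\tag{7}$$

*Theorem 2.* (Critical team size). There is a constant $K$, depending only on $\theta_0$ and $P$, such that the following hold for all $n$ and $\mu$.

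(1) For every $d$, including $d=n$, valid searches satisfy $\liminf_{\delta\to0}L_i(\pi,\mu)/\lambda\ge1/C_{\mu_i}$ whenever $\mu_i\in P$.

(2) If $d<d^*(\mu)$, there is $\eta>0$ such that, for all small $\delta$, every valid search has
$$L_j(\pi,\mu^{j\to p})\ge(1/C_p+\eta)\lambda\quad\text{for some }j\text{ and some }p\in P.$$

(3) If $d\ge d^*(\mu)+K+1$ or $d=n$, then with probability at least $1-\delta$, Algorithm 1 with Rule B keeps every cell with $\mu_i\in P$ by time $\beta/C_{\mu_i}+n/d+1$.

Appendices B and C prove the lower and upper bounds, respectively.

Define the *critical team size* $d_c(\mu)$ as the smallest $d$ for which some family of valid searches achieves $L_j(\pi,\mu^{j\to p})\le(1/C_p+o(1))\lambda$, uniformly in $j$ and $p\in P$. Changing one mean changes (7) by at most one. Theorem 2 therefore gives

$$d^*(\mu)\le d_c(\mu)\le d^*(\mu)+K+3.$$

Moreover, if all interesting means lie in $P$, parts (1) and (3) show that such a team attains the optimal leading constant of $L$ on the instance itself. Even $n$ agents running a valid search tailored to $\mu$ cannot improve it.

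Formula (7) has a simple interpretation. A reading from a stretch with mean $x$ supplies $h_p(x)$ times as much evidence as a reading from the most ambiguous stretch. A cell that looks like $x$ thus needs only one visit every $h(x)$ steps.

The following criterion is sharper than part (3) in numerical examples.

*Proposition 2.* (Agent shares). The conclusion of Theorem 2(3) holds if, for each $i$ with $\mu_i=p\in P$, there are $r_j\ge0$ with $\sum_{j\ne i}r_j\le d-1$ and

$$r_j\,h(x)+\frac{d\,w_p}{C_p}\,\mathrm{kl}(x,\mu_j)\ge1\qquad\text{for all }x\in[0,1]\text{ and }j\ne i.\tag{8}$$

## 5. EXAMPLES

*One target in a uniform background:* Let $\mu_j=q\le\theta_0$ for all $j$, and let $\rho=d/n$. Homogeneity, (3) and the minimax theorem give

$$\frac1\Lambda=\min_{a\in[0,1]}F_p(a\rho,q,1-a)=\max_{w\in[0,1]}\min\{c(w),\,\rho\,g_w(q)\}.$$

Now take $q=\theta_0$ and let $p=\theta+\epsilon$ decrease to a fixed $\theta_0$. Taylor expansion gives $c(w)/C_p\to4w(1-w)$ and $g_w(q)/C_p\to4w$, uniformly in $w$. The speed relative to $n$ agents becomes

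$$\frac1{C_p\Lambda}\longrightarrow\begin{cases}4\rho(1-\rho),&\rho\le1/2,\\1,&\rho\ge1/2.\end{cases}$$

For a faint target on a large grid, the speed-up curve is therefore a parabola that flattens at $n/2$ agents. The larger of the two endpoint values in (6) would predict saturation at $n/4$, and their sum would predict no saturation.

*The benchmark of Thaker et al. (2023):* Here $n=100$ and $\theta_0=0.499$. Ten cells have mean $0.85$ and the others have mean $0.15$. We allow any placement of at most ten interesting cells, and take $P=\{0.85\}$. Then

$$w_p\approx0.4723,\quad y_p\approx0.6936,\quad C_p\approx0.07777,\quad h(0.15)\approx9.200,\quad h(0.85)\approx1.844.$$

With nine interesting cells, $d^*\approx14.77$. By Theorem 2(2), 14 agents cannot guarantee the constant $1/C_p\approx12.86$ on this class.

For $d=16$, take $r_j=0.11$ at mean $0.15$ and $r_j=0.56$ at mean $0.85$. Then $\sum_{j\ne i}r_j\le14.94$. Since $dw_p>7.5$, condition (8) follows from

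$$\min_x\big[r_j\,\mathrm{kl}(x,y_p)+7.5\,\mathrm{kl}(x,\mu_j)\big]\ge(1-r_j)C_p.$$

The minimum has a closed form, as in (1). The left sides are approximately $0.0695$ and $0.0347$, and the right sides are approximately $0.0692$ and $0.0342$. Hence 16 agents attain the optimal constant $12.86$.

For comparison, the confidence radius of Thaker et al. (2023) exceeds $\sqrt{2\lambda/M_j}$. By the law of large numbers, their algorithm has constant at least $2/(0.85-\theta_0)^2\approx16.2$, even with 100 agents.

## 6. CONCLUSION & FUTURE WORK

We determined how the priority labeling time falls with team size, and located the size at which it stops falling.

The results have three limitations. First, they are sharp only to leading order in $\log(1/\delta)$, and the correction in (5) is large at moderate confidence. Second, below the critical size, we attain the curve for one chosen detection rate at a time. Third, we do not charge for movement. Each is a direction for future work.

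## Appendix A. PROOF FOR PROPOSITION 1

Throughout the proofs, we draw an infinite sample sequence for each cell in advance.

By (1), an active cell has $M_jC_{p_0}\le\max\{G_j(\theta_0),G_j(p_0)\}\le\beta$. Step 2 therefore terminates, using at most $B=\lfloor\beta/C_{p_0}\rfloor+1$ samples of each cell.

Let $\mathcal E$ be the event that, for all choices of integers $0\le k_j\le M_j\le B$,

$$\sum_j\big[k_j\,\mathrm{kl}(\bar X^j_{1:k_j},\mu_j)+(M_j-k_j)\,\mathrm{kl}(\bar X^j_{k_j+1:M_j},\mu_j)\big]\le\beta.$$

A block of $k$ samples from cell $j$ has mean exactly $x$ with probability at most $e^{-k\,\mathrm{kl}(x,\mu_j)}$. There are at most $(B+1)^{4n}$ choices of block lengths and block sums. Independence and (5) give $\mathbb P[\mathcal E^c]\le(B+1)^{4n}e^{-\beta}\le\delta/2$.

On $\mathcal E$, we have $G_j(\mu_j)\le\beta$ throughout Step 2. Also, $G_j(a)$ is convex in $a$.

- If $j$ is kept in Step 2, then $G_j(a)\ge G_j(\theta_0)>\beta$ for all $a\le\theta_0$. Hence $\mu_j>\theta_0$.
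- If $j$ is set aside, then $G_j(a)\ge G_j(p_0)>\beta$ for all $a\ge p_0$. Hence $\mu_j<p_0$.

In particular, on $\mathcal E$, every cell of mean at least $p_0$ is kept when it retires. By Hoeffding's inequality, Step 3 mislabels some cell with probability at most $\delta/2$. ■

## Appendix B. PROOFS FOR THE LOWER BOUNDS

*Lemma 1.* Fix $\mu$ and $\tau\ge0$. Suppose that $p_j\in P$ and $N_j,u_j\ge0$ satisfy $\sum_jN_j\ge d\tau$ and $F_{p_j}(N_j,\mu_j,u_j)<1$ for every $j$. For all small $\delta$, every valid search has a cell $j$ with

$$L_j(\pi,\mu^{j\to p_j})\ge(\tau+u_j)\lambda-1.$$

If $\tau=0$, this holds for every $j$.

*Proof.* Let $t_0=\lfloor\tau\lambda\rfloor$. Let $A_j$ be the event that cell $j$ has at most $N_j\lambda$ samples after step $t_0$. At most $d\tau\lambda$ samples have been taken by then, so some $A_j$ always occurs. Choose $j$ with $\mathbb P_\mu[A_j]\ge1/n$. When $\tau=0$, every $j$ qualifies.

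Put $M=\lfloor N_j\lambda\rfloor$ and $s=\lfloor u_j\lambda\rfloor$. Let $y$ attain the minimum defining $F_{p_j}(N_j,\mu_j,u_j)$. Let $\mathbb Q$ agree with $\mathbb P_\mu$, except that samples $M+1,\dots,M+s$ of cell $j$ have mean $y$. The decision to take sample $M+1$ precedes its observation, so $\mathbb Q[A_j]=\mathbb P_\mu[A_j]$.

Let $\mathcal F$ be generated by the first $M+s$ samples of cell $j$, all samples of the other cells, and the search's random seed. For $a\in\{\theta_0,p_j\}$, let $\mathbb P_a$ be the law under $\mu^{j\to a}$, and let $Z_a=\log(d\mathbb Q/d\mathbb P_a)$ on $\mathcal F$. By the law of large numbers,

$$Z_a/\lambda\to N_j\,\mathrm{kl}(\mu_j,a)+u_j\,\mathrm{kl}(y,a)<1\quad\text{in }\mathbb Q\text{-probability}.$$

The law of $Z_a$ does not depend on the search, and there are finitely many cells. Hence, for a fixed $\eta>0$ and all small $\delta$, the event $A=A_j\cap\{\max_aZ_a\le(1-\eta)\lambda\}$ has $\mathbb Q[A]\ge1/(2n)$.

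Fix $t\le t_0+s$. Since the agents occupy distinct cells, cell $j$ has at most $M+s$ samples at time $t$ on $A_j$. Thus $A\cap\{j\in\mathcal K(t)\}$ and $A\cap\{j\notin\mathcal K(t)\}$ belong to $\mathcal F$. Changing measure on each gives, for small $\delta$,

$$\mathbb P_{\theta_0}[j\in\mathcal K(t)]+\mathbb P_{p_j}[j\notin\mathcal K(t)]\ge\delta^{1-\eta}\,\mathbb Q[A]>2\delta.$$

The probability of $\{j\in\mathcal K(t)\}$ is a polynomial in the mean of cell $j$. By validity, it is at most $\delta$ below $\theta_0$, and hence also at $\theta_0$. The second term therefore exceeds $\delta$ for every $t\le t_0+s$. ■

*Theorem 1(1):* Fix $u\in[0,1/C_p]$ and $\gamma\in(0,1)$. Take $p_j=p$, $N_j=\gamma m(\mu_j,u)$, $u_j=\gamma u$ and $\tau=\sum_jN_j/d$. Homogeneity gives $F_p(N_j,\mu_j,u_j)\le\gamma$. Apply Lemma 1, let $\gamma\to1$, and take the supremum over $u$. ■

*Theorem 2(1):* Apply Lemma 1 with $\tau=N_j=0$, $p_j=\mu_i$ and any $u_j<1/C_{\mu_i}$. ■

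*Theorem 2(2):* Choose $d/d^*(\mu)<\gamma<\gamma'<1$, and choose $p_j$ with $h_{p_j}(\mu_j)=h(\mu_j)$. For small $\tau>0$, set

$$N_j=\gamma\tau/h(\mu_j),\qquad u_j=1/C_{p_j}-\gamma'\tau.$$

Then $\sum_jN_j>d\tau$. With $c$ and $g_w$ taken at $p_j$, (3) gives

$$F_{p_j}(N_j,\mu_j,u_j)=\max_w\Big\{\frac{c(w)}{C_{p_j}}+\tau\Big[\gamma\frac{g_w(\mu_j)}{h(\mu_j)}-\gamma'c(w)\Big]\Big\}.$$

At $w=w_{p_j}$, the bracket equals $(\gamma-\gamma')C_{p_j}<0$. It is therefore negative on a neighborhood of $w_{p_j}$. Outside that neighborhood, the bracket is bounded and $c(w)/C_{p_j}$ is bounded away from $1$. The maximum is thus below $1$ for all $j$ once $\tau$ is small.

Since $\tau+u_j=1/C_{p_j}+(1-\gamma')\tau$, Lemma 1 proves the claim with $\eta=(1-\gamma')\tau/2$. ■

## Appendix C. PROOFS FOR THE UPPER BOUNDS

Let $\sigma=\min\{\theta_0,1-\max P\}$.

*Lemma 2.* There is $\kappa=\kappa(\sigma)$ such that, for all $p\in P$ and $w,x,x'\in[0,1]$,

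$$\sqrt{g_w(x')}\le\sqrt{g_w(x)}+\kappa\sqrt{\mathrm{kl}(x,x')}.$$

*Proof.* Write $x=\sin^2\varphi$ and $x'=\sin^2\varphi'$, with angles in $[0,\pi/2]$. Let $y\in[\sigma,1-\sigma]$. For $x\notin\{0,y,1\}$, Pinsker's inequality gives

$$\Big|\frac{d}{d\varphi}\sqrt{\mathrm{kl}(x,y)}\Big|=\frac{\sqrt{x(1-x)}\,|\mathrm{logit}\,x-\mathrm{logit}\,y|}{\sqrt{\mathrm{kl}(x,y)}}\le\frac{\sqrt{x(1-x)}\,|\mathrm{logit}\,x-\mathrm{logit}\,y|}{\sqrt2\,|x-y|}.$$

The last expression extends continuously to $[0,1]\times[\sigma,1-\sigma]$. Let $\kappa$ be its maximum. Since $v\mapsto\sqrt{c(w)+v^2}$ is 1-Lipschitz, (1) shows that $\sqrt{g_w}$ is $\kappa$-Lipschitz in $\varphi$. Finally, Jensen's inequality gives $\mathrm{kl}(x,x')\ge-2\log\cos(\varphi-\varphi')\ge(\varphi-\varphi')^2$. ■

Suppose now that cell $i$ is still active after step $T$. We use the following notation.

- Let $t\le T$ be the last step at which $i$ was not sampled, with $t=0$ if there is none. Put $s=T-t$.
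- Let $N_i,x_i$ be the number and mean of its samples up to step $t$. Let $z$ be the mean of its next $s$ samples.
- For $j\ne i$, let $N_j,x_j$ be the number and mean of the samples of $j$ up to step $t$, omitting the last one if there is one.
- Put $b_j=N_j\,\mathrm{kl}(x_j,\mu_j)$. Terms with zero samples are zero.

*Lemma 3.* We have $dt\le n+\sum_jN_j$, and every pair $(N_j,x_j)$ has priority at least that of $(N_i,x_i)$. Moreover,

$$N_i\,\mathrm{kl}(x_i,a)+s\,\mathrm{kl}(z,a)\le\beta\quad\text{for }a\in\{\theta_0,p_0\},\tag{C.1}$$
$$s\,\mathrm{kl}(z,\mu_i)+\sum\nolimits_jb_j\le\beta\quad\text{on }\mathcal E.\tag{C.2}$$

*Proof.* Inequality (C.1) holds because $i$ is active, and (C.2) is a case of the definition of $\mathcal E$. The other claims are immediate if $t=0$.

If $t>0$, more than $d$ cells are active at each step up to $t$. All $dt$ samples then go to active cells, which gives the count.

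Let $v(k)$ be the $(d+1)$-st highest priority just before step $k$, giving retired cells priority $-\infty$. The $n-d$ cells not sampled at step $k$ have priority at most $v(k)$, and their priorities do not change. Hence $v(k+1)\le v(k)$. A cell sampled at step $k\le t$ had priority at least $v(k)\ge v(t)$, whereas cell $i$ has priority at most $v(t)$ at step $t$. Cells never sampled have the highest possible priority. ■

*Theorem 1(2):* Work on $\mathcal E$ and write $C=C_p$. Let $\beta u$ be the priority of $(N_i,x_i)$, so that $u\le1/C$. By (C.1), $s\le\beta u$. By Lemma 3 and (3),

$$N_jg_w(x_j)\le\beta(1-u\,c(w))\quad\text{for all }j\text{ and }w.\tag{C.3}$$

Also by (3), $m(\mu_j,u)$ is the infimum of $(1-u\,c(w))/g_w(\mu_j)$ over $w$ with $g_w(\mu_j)>0$. Any $w$ with $g_w(\mu_j)<C$ gives a ratio at least as large as $w_p$ does, because $c(w)\le C\le g_{w_p}(\mu_j)$. The infimum is therefore attained at some $w$ with $g_w(\mu_j)\ge C$. For this $w$, Lemma 2 and (C.3) give

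$$\sqrt{N_j}\le\sqrt{\beta\,m(\mu_j,u)}+\kappa\sqrt{b_j/C}.$$

Put $S=\sum_jm(\mu_j,u)$. The Euclidean triangle inequality and (C.2) yield $\sum_jN_j\le\beta(\sqrt S+\kappa/\sqrt C)^2$. Since $u+S/d\le\Lambda$,

$$T=s+t\le\beta u+\beta\Big(\sqrt{S/d}+\frac\kappa{\sqrt{dC}}\Big)^2+\frac nd\le\beta\Big(\sqrt\Lambda+\frac\kappa{\sqrt{dC}}\Big)^2+\frac nd.$$

Every cell thus retires by the stated time. By Appendix A, those of mean at least $p$ are kept. ■

*Theorem 1(3):* Since $m\le1/C$, we have $\Lambda(\mu^{j\to p},d)\le\Lambda+1/(dC)$. Since $\mathrm{kl}(x,a)\le\log(1/\sigma)$ for $a\in\{\theta_0,p\}$, taking $u=0$ in (6) gives $d\Lambda\ge n/\log(1/\sigma)$. Part (2), applied to each $\mu^{j\to p}$, bounds the limit superior by

$$\Big(\sqrt\Lambda+\frac{\kappa+1}{\sqrt{dC}}\Big)^2\le\Lambda\Big(1+(\kappa+1)\sqrt{\frac{\log(1/\sigma)}{nC}}\Big)^2\le\Lambda\Big(1+\frac{\kappa'}{\sqrt n}\Big).\qquad■$$

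*Proposition 2:* Work on $\mathcal E$, and let $\mu_i=p\in P$. Put $D=N_ih(x_i)$ and $b=\sum_{j\ne i}b_j$. Lemma 3 gives $N_jh(x_j)\le D$ for all $j$, and $h\ge1$ gives $N_i\le D$.

Multiplying (8) at $x=x_j$ by $N_j$ gives $N_j\le r_jD+dw_pb_j/C_p$ for $j\ne i$. Summing over the cells,

$$t\le\frac nd+D+\frac{w_pb}{C_p}.\tag{C.4}$$

By (C.2), $N_i\,\mathrm{kl}(x_i,p)+s\,\mathrm{kl}(z,p)\le\beta-b$. Add $w_p$ times this inequality to $1-w_p$ times (C.1) at $a=\theta_0$. By (1) and (2),

$$D+s\le N_ih_p(x_i)+s\,h_p(z)\le\frac{\beta-w_pb}{C_p}.\tag{C.5}$$

Both $D$ and $b$ cancel when we add (C.4) and (C.5). We obtain $T\le\beta/C_p+n/d$, so cell $i$ retires, and is kept, by the stated time. ■

*Theorem 2(3):* If $d=n$, then $t=0$ and (C.5) suffices. Otherwise, put

$$\underline C=\min_{p\in P}C_p,\qquad K=\frac{\kappa^2}{\underline C}\,\max_{p\in P}\frac{C_p}{w_p},\qquad r_j=\frac1{h(\mu_j)-K/d}.$$

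The constant $K$ is finite by compactness, and $r_j>0$ because $d>K$. Apply Lemma 2 at an element of $P$ attaining $h(x)$. For every $p\in P$, this gives

$$\sqrt{h(\mu_j)}\le\sqrt{h(x)}+\kappa\sqrt{\frac{\mathrm{kl}(x,\mu_j)}{\underline C}}\le\sqrt{h(x)}+\sqrt{\frac Kd}\sqrt{\frac{dw_p}{C_p}\mathrm{kl}(x,\mu_j)}.$$

By the Cauchy–Schwarz inequality,

$$h(\mu_j)\le\Big(\frac1{r_j}+\frac Kd\Big)\Big(r_jh(x)+\frac{dw_p}{C_p}\mathrm{kl}(x,\mu_j)\Big).$$

The first factor equals $h(\mu_j)$, which proves (8). Finally, $h\ge1$ and $d^*(\mu)\le d-K-1$ give

$$\sum_jr_j\le\frac{d\,d^*(\mu)}{d-K}\le d-\frac d{d-K}\le d-1.$$

Proposition 2 completes the proof. ■
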